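# Exact stability conditions for a neural field self-organizing map

Claude

*Autonomous unpublished manuscript*

**Abstract** Detorakis, Chaillet and Rougier gave a sufficient condition for the local exponential stability of a neural field self-organizing map under a fixed stimulus. Under their standing assumptions (square-integrable lateral kernel, bounded excitatory kernel, Lipschitz nonlinearities), we give a necessary and sufficient condition and the optimal decay rate. We also characterize global exponential stability when the lateral kernel is bounded and symmetric, the excitatory kernel is uniformly positive, and both act through one nonnegative nondecreasing activation with an asymptotic slope. For the original model, with rectification and Gaussian kernels, and any stimulus other than a vertex of the input cube, global exponential stability holds on every compact domain if and only if the Fourier transform of the lateral kernel is at most 1.

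**Keywords** self-organizing maps, neural fields, exponential stability, nonsmooth activation, copositivity.

## 1 Introduction

A self-organizing map (SOM) learns, without supervision, to represent an input space on a sheet of neurons [1]. In the SOM of Detorakis and Rougier [2], a neural field [3] selects the neurons that learn, and the learned weights in turn set the input of the field. Detorakis, Chaillet and Rougier [4, Theorem 1] proved that an equilibrium of this loop is locally exponentially stable under two conditions: the $L_2$-norm of the lateral kernel times the Lipschitz constant of the activation is less than 1, and the learning rate at equilibrium is uniformly positive. This penalizes inhibition as much as excitation. Being local, it also does not cover the states from which the algorithm starts.

More is known without learning. For neural fields there are sufficient conditions of operator-norm type [5, 6], and eigenvalue analyses for smooth activations [7] and for pulses with a piecewise linear gain [8]. For finite networks, global stability follows from diagonal stability [9] or from contraction, for which sharp conditions are now available [10, 11]. These two approaches certify all inputs and a whole class of activations at once, so their conditions are not necessary for a given system. Closest to our work, Hahnloser, Seung and Slotine [12] studied finite symmetric threshold-linear networks. They related convergence to copositivity, and the stability of an equilibrium to the weights between its active neurons.

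Here we seek conditions that are exact for a given field coupled with its learning rule. Theorem 1 characterizes local exponential stability for the whole class of [4], with no symmetry, monotonicity or differentiability. Theorem 2 characterizes global exponential stability for bounded symmetric kernels, under positivity, monotonicity and growth assumptions met by the SOM. Theorem 3 gives, for the rectified Gaussian model and a non-vertex stimulus, the exact threshold for global stability on all compact domains.

Section 2 recalls the model and Section 3 states the results. Section 4 applies them to the parameters of [4], and Section 5 discusses their scope. The proofs are in Section 6.

## 2 Self-organizing neural fields

Let $\Omega\subset\mathbb R^q$ be compact with measure $|\Omega|>0$, and write $x_\pm=\max\{\pm x,0\}$. During the presentation of a stimulus $s\in[0,1]^m$, the potential $u$ and the feed-forward weights $w_f$ obey

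$$\tau\,\partial_t u(r,t)=-u(r,t)+\int_\Omega w_l(r-r')\,u_+(r',t)\,dr'+1-\frac{|w_f(r,t)-s|_1}{m},\tag{1a}$$

$$\partial_t w_f(r,t)=\gamma\,(s-w_f(r,t))\int_\Omega w_e(r-r')\,u_+(r',t)\,dr'.\tag{1b}$$

The kernels are

$$w_e(r)=K_e e^{-|r|^2/2\sigma_e^2},\qquad w_l(r)=w_e(r)-K_i e^{-|r|^2/2\sigma_i^2},\tag{2}$$

and all constants are positive. An epoch of the algorithm draws a stimulus, resets $u$ to zero and integrates (1) from the current weights. As in [4], we study the dynamics for one fixed stimulus.

## 3 Exact conditions for stability

### 3.1 Model under study

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product. The class considered in [4] is

$$\tau\dot u=-u+Wf_l(u)+f_s(w_f-s),\qquad \dot w_f=\gamma\,(s-w_f)\,a[u],\tag{3}$$

where

$$(Wv)(r)=\int_\Omega w_l(r,r')v(r')\,dr',\qquad a[u](r)=\int_\Omega w_e(r,r')f_e(u(r'))\,dr'.$$

**Standing assumptions.** The kernel $w_l$ is in $L_2(\Omega^2)$, and $w_e$ is bounded and measurable. The functions $f_l,f_e:\mathbb R\to\mathbb R$ and $f_s:\mathbb R^m\to\mathbb R$ are Lipschitz. We let $\ell>0$ be a Lipschitz constant of $f_l$.

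Then $W$ is compact, and $\|a[u]-a[v]\|_\infty\le C_e\|u-v\|$ for some $C_e$. The right-hand side of (3) is therefore Lipschitz on bounded sets of states $X=(u,w_f)\in L_2(\Omega)\times L_2(\Omega,\mathbb R^m)$. Solutions are unique, depend continuously on their initial state, and exist as long as they stay bounded. They satisfy

$$w_f(r,t)-s=(w_f(r,0)-s)\exp\Big(-\gamma\int_0^t a[u(t')](r)\,dt'\Big).\tag{4}$$

We denote by $\mathcal X$ the set of *admissible* states, those with $w_f\in[0,1]^m$ almost everywhere.

### 3.2 Equilibrium patterns and their gain

An *equilibrium pattern* is a state $X^*=(u^*,s)$ with $u^*=Wf_l(u^*)+f_s(0)$. No other stationary state can be attractive. Indeed, by (4), resetting $w_f$ to $s$ on a small set where it differs from $s$ is a perturbation that never decays.

Since $f_l$ may have no derivative, we magnify it around $u^*$. Let

$$g_\delta(r,x)=\frac{f_l(u^*(r)+\delta x)-f_l(u^*(r))}{\delta},\qquad\delta>0.$$

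These functions belong to the class $\mathcal H$ of functions $h(r,x)$ that are measurable in $r$, $\ell$-Lipschitz in $x$, and zero at $x=0$. We write $h(z)$ for $r\mapsto h(r,z(r))$. We write $h_n\rightharpoonup h$ if $h_n(\cdot,x)\to h(\cdot,x)$ weakly in $L_2$ for every $x$.

A *tangent* is any limit $h\in\mathcal H$ of a sequence $g_{\delta_n}$ with $\delta_n\to0$. Tangents always exist (Lemma 1), and each defines an equation

$$\dot z=-z+Wh(z).\tag{5}$$

We call $\lambda>0$ *sustained* if, for some tangent and some constant $C$, Eq. (5) has a solution on $(-\infty,0]$ with

$$z(0)\ne0,\qquad \|z(t)\|\le Ce^{(\lambda-1)t}\quad\forall t\le0.\tag{6}$$

For instance, if $Wh$ is linear, its positive eigenvalues are sustained. The *gain* and the *minimal learning rate* of the pattern are

$$\Lambda(u^*)=\sup\big(\{0\}\cup\{\lambda:\lambda\text{ is sustained}\}\big),\qquad c^*=\operatorname*{ess\,inf}_{\Omega}a[u^*].$$

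### 3.3 Local stability analysis of Eq. (3)

The pattern $X^*$ is *locally exponentially stable* with rate $\varepsilon>0$ if, for some $k,\delta_0>0$, all solutions with $\|X(0)-X^*\|\le\delta_0$ satisfy

$$\|X(t)-X^*\|\le k\,\|X(0)-X^*\|\,e^{-\varepsilon t}\quad\forall t\ge0.\tag{7}$$

It is *globally exponentially stable* if (7) holds, for some $k,\varepsilon>0$, for all $X(0)\in\mathcal X$.

**Theorem 1.** *Under the standing assumptions, an equilibrium pattern of (3) is locally exponentially stable if and only if*

$$\Lambda(u^*)<1\quad\text{and}\quad c^*>0.$$

*In that case the supremum of the possible rates is $\min\{(1-\Lambda(u^*))/\tau,\ \gamma c^*\}$. The same statements hold if only admissible initial states are considered.*

The next result evaluates the gain. For a measurable set $A$, let

$$\mu(A)=\sup\{\langle v,Wv\rangle:\ \|v\|\le1,\ v=0\text{ outside }A\}\ \ge0.$$

**Proposition 1.** *Let $(u^*,s)$ be an equilibrium pattern of (3).*

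*(a) One has $\Lambda(u^*)\le\ell\|W\|\le\ell\|w_l\|_{L_2(\Omega^2)}$. If $f_l$ is nondecreasing and $\ell\mu(\Omega)<1$, then $\Lambda(u^*)<1$.*

*(b) Suppose $f_l$ is differentiable at $u^*(r)$ for almost every $r$, and let $D$ be multiplication by $f_l'(u^*)$. Then $\Lambda(u^*)=\max\{\operatorname{Re}\lambda:\lambda\in\operatorname{spec}(WD)\}$.*

*(c) Suppose $w_l$ is symmetric and $f_l$ has right and left derivatives $d_+(r),d_-(r)\ge0$ at $u^*(r)$ for almost every $r$. Then*

$$\Lambda(u^*)=\max\big\{\langle v,Wv\rangle:\ v=\sqrt{d_+}\,y_1-\sqrt{d_-}\,y_2,\ \ y_1,y_2\ge0,\ \ \|y_1\|^2+\|y_2\|^2\le1\big\}.$$

*(d) If $w_l\not\equiv0$ is the Gaussian kernel (2) and $f_l(f_s(0))\ne0$, the hypothesis of (b) always holds.*

Theorem 1 of [4] is the special case $\ell\|w_l\|_{L_2(\Omega^2)}<1$. Its second condition turns out to be necessary, up to null sets. Under the hypotheses of (d), linearization decides exponential stability for every Lipschitz activation, however irregular.

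### 3.4 Global stability analysis of Eq. (3)

**Assumption 1.** The kernel $w_l$ is bounded and $\inf w_e>0$. Moreover $f_e=f_l=f$, where $f$ is nonnegative and nondecreasing, and $d_\infty=\lim_{x\to+\infty}f(x)/x$ exists.

This covers rectification ($d_\infty=1$) and nonnegative saturations and sigmoids ($d_\infty=0$). Define

$$\iota=\min_{\xi\in[0,1]^m}f_s(\xi-s),\qquad \kappa=\max\{\langle v,Wv\rangle:\ v\ge0,\ \|v\|\le1\}.$$

**Theorem 2.** *Let the standing assumptions and Assumption 1 hold.*

*(a) If $f(\iota)>0$, there are $C,\nu>0$ such that every solution starting in $\mathcal X$ satisfies*

$$\|w_f(t)-s\|_\infty\le C\,(1+\|u(0)\|)\,e^{-\nu t}\quad\forall t\ge0.\tag{8}$$

*(b) If $w_l$ is symmetric, $f(\iota)>0$ and $d_\infty\kappa<1$, then equilibrium patterns exist, and every solution starting in $\mathcal X$ is bounded and approaches the set of these patterns.*

*(c) If $w_l$ is symmetric, then (3) has a globally exponentially stable equilibrium pattern if and only if*

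$$f(\iota)>0,\qquad d_\infty\kappa<1,\qquad \Lambda(u^*)<1\ \text{ for every equilibrium pattern.}\tag{9}$$

*(d) Without symmetry, if $f(\iota)>0$ and $\ell\mu(\Omega)<1$, then any equilibrium pattern is globally exponentially stable.*

Part (a) places no restriction on the strength of the lateral coupling. Part (d) carries the argument of [9] over to (3).

Part (c) reaches beyond the condition $\ell\mu(\Omega)<1$, which for symmetric weights is the threshold of [9, 10, 11]. For example, take $f$ and $f_s$ as in (1), $s\notin\{0,1\}^m$, $\Omega=[0,2]$ and $w_e=1$. Let $w_l=0$ on $[0,1]^2$ and $w_l=-K$ elsewhere, with $K>1$. A pattern takes constant values $u_1,u_2$ on the two halves of $\Omega$, with

$$u_1=1-K(u_2)_+,\qquad u_2=u_1-K(u_1)_+\le0.$$

Hence $(u_1,u_2)=(1,1-K)$. Here $(WD)^2=0$, so $\Lambda=0$, and also $\kappa=0$. Thus (9) holds, although $\mu(\Omega)=K(\sqrt5-1)/2$ is arbitrarily large.

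### 3.5 Stability analysis of the SOM neural fields

The model (1)–(2) satisfies Assumption 1 with $\ell=d_\infty=1$ and $\iota=\frac1m\sum_j\min\{s_j,1-s_j\}$. So $f(\iota)>0$ exactly when $s\notin\{0,1\}^m$.

**Corollary 1.** *Every equilibrium pattern of (1)–(2) has $c^*>0$ and $\Lambda(u^*)=\mu(\{u^*>0\})$. It is therefore locally exponentially stable if and only if $\mu(\{u^*>0\})<1$.*

To obtain a condition on the parameters alone, let $M_e=K_e(2\pi\sigma_e^2)^{q/2}$, $M_i=K_i(2\pi\sigma_i^2)^{q/2}$ and $\vartheta=\sigma_i^2/\sigma_e^2$. The Fourier transform of $w_l$ is $\hat w_l(\xi)=M_ey-M_iy^\vartheta$, where $y=e^{-\sigma_e^2|\xi|^2/2}$. Maximizing over $y\in[0,1]$ gives

$$\Gamma:=\sup\hat w_l=\begin{cases}M_e\Big(1-\dfrac1\vartheta\Big)\Big(\dfrac{M_e}{\vartheta M_i}\Big)^{1/(\vartheta-1)}&\text{if }\vartheta>1\text{ and }M_e<\vartheta M_i,\\[2mm] \max\{0,\,M_e-M_i\}&\text{otherwise.}\end{cases}\tag{10}$$

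**Theorem 3.** *Consider (1)–(2) with $s\notin\{0,1\}^m$.*

*(a) There is a globally exponentially stable equilibrium pattern for every compact $\Omega\subset\mathbb R^q$ of positive measure if and only if $\Gamma\le1$. For $q\ge2$, the equivalence also holds when only connected sets $\Omega$ are considered.*

*(b) Let $\Omega_n$ be compact sets containing balls of radius $n$, and let $(u_n^*,s)$ be an equilibrium pattern on $\Omega_n$. Then $\Lambda(u^*_n)\le\Gamma$ and $\liminf_n\Lambda(u_n^*)\ge\min\{1,\Gamma\}$.*

The domains that we construct for $\Gamma>1$ may be perforated. Part (b) shows that the same threshold matters on squares: when $\Gamma\ge1$, no decay rate is valid for all side lengths.

## 4 Assessment on a two-dimensional map

The simulations of [4] use $\Omega=[0,1]^2$, $\sigma_e=0.11$ and $\sigma_i=1$. The table compares the test of [4] with formula (10). Both quantities are to be compared with 1.

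| Case in [4] | $K_e$ | $K_i$ | $\iint w_l^2$, as reported in [4] | $\Gamma$ |
|---|---|---|---|---|
| "Stable" | 0.9 | 0.86 | 0.47 | 0.061 |
| "Unstable" | 3.0 | 2.80 | 5.25 | 0.202 |

In both cases, the equilibrium of (1)–(2) is globally exponentially stable for every non-vertex stimulus. Since $\Gamma\le2\pi\sigma_e^2K_e$, the same is true for all $K_e\le13$ and all $K_i>0$.

The failure of map formation reported in [4] for the second case is therefore not an instability of the fixed-stimulus equilibrium of the continuous model. Its cause must lie elsewhere, for instance in the discretization or in the succession of stimuli. We have not investigated it.

## 5 Conclusion

We have characterized local exponential stability for the full class (3), and global exponential stability for symmetric kernels under Assumption 1. For the Gaussian SOM, stability does not require excitation and inhibition to be balanced, since increasing $K_i$ never increases $\Gamma$.

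Several questions remain. We have no formula for the gain outside cases (b) and (c) of Proposition 1. Theorem 2(b) gives convergence to the set of patterns, and we do not prove convergence to a single one. An exact global criterion without symmetry would need other ideas: in an asymmetric threshold-linear network, a unique and stable equilibrium can coexist with an attracting cycle [13]. Finally, our results concern one stimulus at a time and say nothing about the ordering of the map over many epochs.

## 6 Proof of the theoretical results

Rescaling time, and replacing $\gamma$ by $\gamma\tau$, we assume $\tau=1$. Put $\tilde w=w_f-s$, $b=f_s(0)$ and $\tilde I=f_s(\tilde w)-b$. Given a pattern, $\tilde u=u-u^*$ satisfies

$$\dot{\tilde u}=-\tilde u+Wg_1(\tilde u)+\tilde I.\tag{11}$$

If $\tilde w(0)=0$, then $\tilde w\equiv0$ and $\tilde u/\delta$ solves (5) with $h=g_\delta$.

We will also use the following case of Gronwall's lemma. Let $h\in\mathcal H$, let $z$ solve (5), and let $\dot y=-y+Wh(y)+p$ with $y(t_0)=z(t_0)$. Then

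$$\|y(t)-z(t)\|\le e^{\ell\|W\|(t-t_0)}\int_{t_0}^t\|p(t')\|\,dt'\qquad\forall t\ge t_0.\tag{12}$$

### 6.1 Proof of Theorem 1

Replacing the linearization by a scale-invariant approximation goes back at least to Lasota and Strauss [14]; see [15] for Filippov systems. Weak limits of equations appear in [16], and arguing by magnification and contradiction is classical in regularity theory [17].

**Lemma 1.** *Every sequence in $\mathcal H$ has a subsequence converging in $\mathcal H$, and limits preserve monotonicity in $x$. If $h_n\rightharpoonup h$ and $z_n\to z$ in $L_2$, then $Wh_n(z_n)\to Wh(z)$ in $L_2$.*

*Proof.* By a diagonal argument, extract weak limits $h(\cdot,x)$ for all rational $x$. The Lipschitz and monotonicity inequalities define closed convex subsets of $L_2$, so they pass to weak limits. Outside a null set of $r$, extend $h(r,\cdot)$ by continuity. The uniform Lipschitz bound gives weak convergence for every real $x$.

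If $z$ is a simple function, then $h_n(z)\to h(z)$ weakly by definition. The uniform Lipschitz bound and the density of simple functions give $h_n(z_n)\to h(z)$ weakly in general. Compactness of $W$ concludes. ∎

**Necessity.** Suppose (7) holds with rate $\varepsilon$ for admissible states within $\delta_0$ of $X^*$. We show that $\varepsilon\le1-\Lambda(u^*)$ and $\varepsilon\le\gamma c^*$.

*Step 1.* Let $g_{\delta_n}\rightharpoonup h$ with $\delta_n\to0$, and let $z$ solve (5) on $[t_0,0]$. Let $z_n$ solve (5) with $g_{\delta_n}$ in place of $h$, and $z_n(t_0)=z(t_0)$. Lemma 1, dominated convergence and (12), with $p=Wh(z)-Wg_{\delta_n}(z)$, give $z_n(0)\to z(0)$. For large $n$, estimate (7) applies to the solution $(u^*+\delta_nz_n,s)$. Hence

$$\|z(0)\|\le ke^{\varepsilon t_0}\|z(t_0)\|.\tag{13}$$

If $z$ satisfies (6), then $0<\|z(0)\|\le kCe^{(\varepsilon+\lambda-1)t_0}$ for all $t_0<0$. So $\varepsilon\le1-\lambda$ for every sustained $\lambda$.

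*Step 2.* To cover the case $\Lambda(u^*)=0$, we show $\varepsilon\le1$. Take sets $E_n\subset\Omega$ with $0<|E_n|\to0$, and let $y_n(t)=\delta_0e^{-t}|E_n|^{-1/2}\mathbf 1_{E_n}$. The functions $g_1(y_n(t))$ are bounded in $L_2$ and supported in $E_n$, so they tend weakly to zero. Thus $Wg_1(y_n(t))\to0$. By (12), the solution starting from $(u^*+y_n(0),s)$ satisfies $\|\tilde u(t)-y_n(t)\|\to0$ for each $t$. Then (7) gives $e^{-t}\le ke^{-\varepsilon t}$ for all $t\ge0$, so $\varepsilon\le1$.

*Step 3.* Let $\eta>0$. The set $E=\{a[u^*]<c^*+\eta\}$ has positive measure. Start from $(u^*,s+\zeta\mathbf 1_E)$, where $\zeta\ne0$ is small and $s+\zeta\in[0,1]^m$. By (7),

$$\int_0^ta[u(t')]\,dt'\le(c^*+\eta)t+C_ek\delta_0/\varepsilon\quad\text{on }E.$$

By (4), $\|\tilde w(t)\|$ is at least a positive multiple of $e^{-\gamma(c^*+\eta)t}$. So $\varepsilon\le\gamma(c^*+\eta)$ for every $\eta>0$.

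**Sufficiency.** Let $0<\varepsilon<\min\{1-\Lambda(u^*),\gamma c^*\}$. We claim that (7) holds with $k=n$ and $\delta_0=n^{-2}$ for some $n\ge2$.

Suppose not. For each $n\ge2$ there is then a solution, with deviation $\tilde X_n=(\tilde u_n,\tilde w_n)$ and $0<\|\tilde X_n(0)\|\le n^{-2}$, and a first time $t_n$ at which

$$\|\tilde X_n(t_n)\|=n\|\tilde X_n(0)\|e^{-\varepsilon t_n}=:\delta_n.$$

For $t\in[-t_n,0]$ we have $\|\tilde X_n(t_n+t)\|\le\delta_ne^{-\varepsilon t}\le1/n$. In particular $\delta_n\to0$. If $L$ is a Lipschitz constant of the right-hand side of (3) on the unit ball around $X^*$, then $n\le e^{(L+\varepsilon)t_n}$. Hence $t_n\to\infty$.

For large $n$, we have $\gamma a[u_n]\ge\gamma(c^*-C_e/n)\ge\varepsilon$ on $[0,t_n]$. So (4) gives

$$\|\tilde w_n(t_n+t)\|\le\|\tilde X_n(0)\|e^{-\varepsilon(t_n+t)}=\delta_ne^{-\varepsilon t}/n.$$

Let $z_n(t)=\tilde u_n(t_n+t)/\delta_n$, and let $\ell_s$ be a Lipschitz constant of $f_s$. Then $\|z_n(0)\|\to1$ and, on $[-t_n,0]$,

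$$\dot z_n=-z_n+Wg_{\delta_n}(z_n)+p_n,\qquad\|z_n(t)\|\le e^{-\varepsilon t},\qquad\|p_n(t)\|\le\ell_se^{-\varepsilon t}/n.\tag{14}$$

Variation of constants gives

$$z_n(t)=e^{-(t+t_n)}z_n(-t_n)+\int_{-t_n}^te^{t'-t}p_n(t')\,dt'+W\int_{-t_n}^te^{t'-t}g_{\delta_n}(z_n(t'))\,dt'.$$

Since $\varepsilon<1$, the first two terms have norm at most $e^{-\varepsilon t}/n$ and $\ell_se^{-\varepsilon t}/(n(1-\varepsilon))$. The last integral has norm at most $\ell e^{-\varepsilon t}/(1-\varepsilon)$. As $W$ is compact, the sequence $z_n(t)$ is precompact for each $t\le0$. By (14), the $z_n$ are equicontinuous on bounded intervals.

By the Arzelà–Ascoli theorem and Lemma 1, along a subsequence $z_n\to z$ locally uniformly on $(-\infty,0]$ and $g_{\delta_n}\rightharpoonup h$. Passing to the limit in the integral form of (14), again by Lemma 1, shows that $z$ solves (5). Moreover $\|z(0)\|=1$ and $\|z(t)\|\le e^{-\varepsilon t}$. So $1-\varepsilon$ is sustained, which contradicts $1-\varepsilon>\Lambda(u^*)$.

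Together, the two parts give the criterion and the optimal rate. ∎

### 6.2 Proof of Proposition 1

For $h\in\mathcal H$ nondecreasing in $x$, we use the Lur'e functional, as in [9]:

$$V_h(z)=\int_\Omega\int_0^{z(r)}h(r,x)\,dx\,dr.$$

Its gradient in $L_2$ is $h(z)$, and $V_h(z)=0$ implies $h(z)=0$. Moreover

$$0\le V_h(z)\le\langle z,h(z)\rangle\le\ell\|z\|^2,\qquad\|h(z)\|^2\le\ell\langle z,h(z)\rangle.\tag{15}$$

**Lemma 2.** *Let $M\ge0$. Suppose every tangent $h$ is nondecreasing and satisfies $\langle h(z),Wh(z)-z\rangle\le2(M-1)V_h(z)$ for all $z$. Then $\Lambda(u^*)\le M$.*

*Proof.* Let $z$ satisfy (5) and (6) with $\lambda>M$. For $t_0\le t\le0$,

$$V_h(z(t))\le e^{2(M-1)(t-t_0)}V_h(z(t_0))\le\ell C^2e^{2(M-1)t}e^{2(\lambda-M)t_0}.$$

Letting $t_0\to-\infty$ gives $h(z(t))=0$. Then $z(t)=e^{-t}z(0)$, which contradicts (6) because $\lambda>0$. ∎

**(a)** Along (5), $\frac{d}{dt}\|z\|^2\le2(\ell\|W\|-1)\|z\|^2$. With (6), this gives $\|z(0)\|\le Ce^{(\lambda-\ell\|W\|)t_0}$ for all $t_0<0$, so $\lambda\le\ell\|W\|$. The bound on $\|W\|$ is the Cauchy–Schwarz inequality.

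If $f_l$ is nondecreasing, so are its tangents. If also $\ell\mu(\Omega)<1$, then (15) gives

$$\langle h(z),Wh(z)-z\rangle\le(\ell\mu(\Omega)-1)\langle z,h(z)\rangle\le(\ell\mu(\Omega)-1)V_h(z).$$

Lemma 2 applies with $M=(1+\ell\mu(\Omega))/2<1$.

**(b)** By dominated convergence, the only tangent is $h(z)=Dz$. Let $\alpha$ be the stated maximum. It is nonnegative, because the compact operator $WD$ has $0$ in its spectrum.

If $\alpha>0$, take an eigenvalue $\lambda_0$ with real part $\alpha$ and an eigenfunction $\phi$ with $\operatorname{Re}\phi\ne0$. The solution $\operatorname{Re}(e^{(\lambda_0-1)t}\phi)$ shows that $\alpha$ is sustained.

Conversely, let $\lambda>\alpha'>\alpha$. Then $\|e^{tWD}\|\le C'e^{\alpha't}$ for $t\ge0$. So (6) would give $\|z(0)\|\le CC'e^{(\lambda-\alpha')t_0}$ for all $t_0<0$, which is impossible.

**(c)** The only tangent is $h(z)=d_+z_+-d_-z_-$, and $2V_h(z)=\langle z,h(z)\rangle$. Let $M$ be the stated maximum. It is attained, since the constraint set is weakly compact and $W$ is compact. The choice $y_1=\sqrt{d_+}\,z_+$, $y_2=\sqrt{d_-}\,z_-$ and homogeneity give $\langle h(z),Wh(z)\rangle\le M\langle z,h(z)\rangle$. By Lemma 2, $\Lambda(u^*)\le M$.

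Suppose $M>0$. A maximizer also minimizes $M(\|y_1\|^2+\|y_2\|^2)-\langle v,Wv\rangle$ over all $y_1,y_2\ge0$. As $W$ is symmetric, the first-order conditions read

$$My_1=\sqrt{d_+}\,(Wv)_+,\qquad My_2=\sqrt{d_-}\,(Wv)_-.$$

Thus $\phi=Wv/M$ satisfies $v=h(\phi)$, and so

$$Wh(\phi)=M\phi,\qquad\phi\ne0.\tag{16}$$

The solution $e^{(M-1)t}\phi$ shows that $M$ is sustained.

**(d)** The pattern $u^*$ is the restriction to $\Omega$ of $U=b+w_l*(\mathbf 1_\Omega f_l(u^*))$. This function is real analytic on $\mathbb R^q$ and tends to $b$ at infinity.

If $U$ were constant, then $u^*=b$ and $f_l(b)\,w_l*\mathbf 1_\Omega=0$. The Fourier transform of $\mathbf 1_\Omega$ does not vanish near the origin, so $\hat w_l$ would vanish there, and then everywhere by analyticity. This is excluded.

Hence the analytic map $\nabla U$ is not identically zero, and its zero set is null. Outside that set, $U$ is locally a coordinate function. So the preimage under $U$ of any null set is null. It remains to recall that the Lipschitz function $f_l$ is differentiable outside a null set. ∎

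### 6.3 Proof of Theorem 2

Here $a[u]\ge0$. By (4), $\mathcal X$ is forward invariant, and solutions starting in it exist for all $t\ge0$. We consider only such solutions.

If $f(\iota)>0$, every pattern has $c^*>0$. Otherwise $f(u^*)=0$ almost everywhere, so $u^*=b\ge\iota$ and $f(u^*)>0$, a contradiction.

*Step 1: proof of (a).* The point is that the field can only be silenced by its own recent activity. Choose $B>0$ with $|w_l|\le B$, and $\eta>0$ with $f(\iota-2\eta)>0$. Let

$$S(t)=\int_\Omega f(u(r,t))\,dr,\qquad\bar S(t)=\int_0^te^{t'-t}S(t')\,dt'.$$

Variation of constants gives

$$u(r,t)\ge\iota+e^{-t}(u(r,0)-\iota)-B\bar S(t).$$

By Chebyshev's inequality, $|u(r,0)-\iota|\le N_0:=\sqrt{2/|\Omega|}\,\|u(0)-\iota\|$ on at least half of $\Omega$. For each $t\ge t_0:=\log(1+N_0/\eta)$, it follows that

$$\bar S(t)\ge\eta/B\qquad\text{or}\qquad S(t)\ge f(\iota-2\eta)|\Omega|/2.$$

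Let $S_0$ be the smaller of these two constants. Since $\int_0^t\bar S\le\int_0^tS$, we get $2\int_0^tS\ge S_0(t-t_0)_+$. Now use $a[u]\ge S\inf w_e$ in (4). With $\nu=\min\{1,\frac12\gamma S_0\inf w_e\}$, we obtain

$$|\tilde w(r,t)|\le\sqrt m\,e^{-\nu(t-t_0)}\le\sqrt m\,(1+N_0/\eta)e^{-\nu t}.$$

This proves (8).

*Step 2: boundedness when $d_\infty\kappa<1$.* For every $\eta>0$, the function $|f(x)-d_\infty x_+|-\eta|x|$ is bounded above. Hence $\dot u=-u+d_\infty Wu_++p$, where for every $\eta>0$ we have $\|p\|\le\eta\|u\|+C_\eta$.

Choose $\theta\in(0,1]$ with $\theta d_\infty^2\|W\|^2\le2(1-d_\infty\kappa)$, and let $V=\frac12\|u_+\|^2+\frac\theta2\|u\|^2$. Then

$$\dot V\le-(1-d_\infty\kappa)\|u_+\|^2-\tfrac\theta2\|u\|^2+\tfrac\theta2d_\infty^2\|W\|^2\|u_+\|^2+2\|u\|\|p\|\le-\tfrac\theta2\|u\|^2+2\|u\|\|p\|.$$

Taking $\eta=\theta/16$ gives $\dot V\le-\frac\theta4\|u\|^2+C$. So there are $C,\beta>0$, independent of the solution, with

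$$\|u(t)\|\le C\,(e^{-\beta t}\|u(0)\|+1).\tag{17}$$

Steps 1 and 2 do not use symmetry.

*Step 3: proof of (b).* We use the energy of Hopfield [18], adapted to fields in [19]. With $v=f(u)$ and $G(x)=xf(x)-\int_0^xf$, it is

$$\mathcal E=\int_\Omega\big(G(u)-bv\big)\,dr-\tfrac12\langle v,Wv\rangle.$$

By (17), $u$ and $\dot u$ are bounded in $L_2$. So $t\mapsto v(t)\in L_2$ is Lipschitz, hence differentiable almost everywhere. The inequality $(f(y)-f(x))^2\le\ell(f(y)-f(x))(y-x)$ gives $\|\dot v\|^2\le\ell\langle\dot v,\dot u\rangle$. Also

$$|G(y)-G(x)-x(f(y)-f(x))|\le\ell(y-x)^2/2.$$

Therefore $\mathcal E$ is bounded and Lipschitz in time, and almost everywhere

$$\dot{\mathcal E}=\langle\dot v,u-b-Wv\rangle=\langle\dot v,\tilde I-\dot u\rangle\le-\frac1{2\ell}\|\dot v\|^2+\frac\ell2\|\tilde I\|^2.$$

By (8), $\|\tilde I\|$ is square integrable in time, and hence so is $\|\dot v\|$.

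The residual $F=-u+Wv+b$ satisfies $\dot F=-F-\tilde I+W\dot v$. The convolution of $e^{-t}$ with a square-integrable function tends to zero, so $F(t)\to0$. Since $u=Wv+b-F$ and $W$ is compact, every sequence $u(t_n)$ with $t_n\to\infty$ has a convergent subsequence. Its limit solves $u=Wf(u)+b$. With (8), this proves (b).

*Step 4: from attractivity to exponential stability.* Suppose that (8) and (17) hold, and that a locally exponentially stable pattern $X^*$ attracts every solution. We show that it is globally exponentially stable.

Take local constants $k,\delta_0,\varepsilon$ with $\varepsilon\le\beta$, and write $N=\|X(0)-X^*\|$. By (17), there is $R$ such that $\|X(t)-X^*\|\le R(Ne^{-\beta t}+1)$ for all solutions.

We claim that there is $T$ such that every solution with $N\le2R$ comes within $\delta_0$ of $X^*$ by time $T$. Otherwise, there are such solutions $X_n$ that stay farther than $\delta_0$ from $X^*$ on $[0,2n]$. By (8), $\tilde w_n(n)\to0$ and

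$$u_n(n)=b+W\int_0^ne^{t-n}f(u_n(t))\,dt+o(1).$$

The integrals are bounded in $L_2$, so a subsequence of $X_n(n)$ converges in $\mathcal X$. The solution starting from the limit is within $\delta_0/2$ of $X^*$ at some time $T'$. By continuous dependence, $X_n(n+T')$ is within $\delta_0$ of $X^*$ for some $n\ge T'$. This contradiction proves the claim.

If $N\le\delta_0$, the local estimate applies. Let $N>\delta_0$. At time $\beta^{-1}\log(1+N)$, the solution is within $2R$ of $X^*$. So it is within $\delta_0$ at a time $t_1$ with

$$e^{\varepsilon t_1}\le(1+N)e^{\beta T}\le C_1N,\qquad C_1=(1+1/\delta_0)e^{\beta T}.$$

Thus $\|X(t)-X^*\|$ is at most $R(1+C_1)Ne^{-\varepsilon t}$ for $t\le t_1$, and at most $k\delta_0C_1Ne^{-\varepsilon t}$ for $t\ge t_1$.

*Step 5: sufficiency in (c).* Under (9), every pattern is locally exponentially stable by Theorem 1. By Step 3, every solution accumulates at some pattern, and hence converges to it. The basins of the patterns are thus nonempty, disjoint, relatively open sets that cover $\mathcal X$. Since $\mathcal X$ is convex, there is exactly one pattern. Step 4 applies.

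*Step 6: necessity in (c).* A globally exponentially stable pattern is the only stationary state in $\mathcal X$. By Theorem 1, it has $\Lambda(u^*)<1$ and $c^*>0$.

Suppose $f(\iota)=0$, and let $\xi$ attain the minimum defining $\iota$. The constant state $(\iota,\xi)$ is stationary, so it equals $X^*$. Then $c^*=0$, a contradiction.

Finally, suppose $d_\infty\kappa\ge1$. As $\delta\to\infty$, $g_\delta\rightharpoonup h_\infty$, where $h_\infty(r,x)=d_\infty x_+$. Since (7) is global, the proof of (13) applies with $\delta_n\to\infty$. So (13) holds for the solutions of $\dot z=-z+d_\infty Wz_+$. The argument leading to (16), with $d_+=1$ and $d_-=0$, gives $\phi\ne0$ with $W\phi_+=\kappa\phi$. The solution $e^{(d_\infty\kappa-1)t}\phi$ contradicts (13) as $t_0\to-\infty$.

*Step 7: proof of (d).* We have $d_\infty\kappa\le\ell\mu(\Omega)<1$, so (8) and (17) hold. The pattern is locally exponentially stable by Proposition 1(a) and Theorem 1. By (11) and (15),

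$$\frac{d}{dt}V_{g_1}(\tilde u)\le-\big(1/\ell-\mu(\Omega)\big)\|g_1(\tilde u)\|^2+\|g_1(\tilde u)\|\,\|\tilde I\|.$$

Hence $\|g_1(\tilde u)\|$ is square integrable in time, and (11) gives $\tilde u\to0$. Step 4 applies. ∎

### 6.4 Proof of Corollary 1

If $u_+^*=0$, then $u^*=1$, which is absurd. Since $w_e$ is bounded below by a positive constant on $\Omega^2$, we get $c^*>0$.

The set $\{u^*=0\}$ is null. This follows from Proposition 1(d) if $w_l\not\equiv0$, and from $u^*=1$ otherwise. So Proposition 1(c) applies with $d_+=d_-=\mathbf 1_{\{u^*>0\}}$, and its maximum is $\mu(\{u^*>0\})$. Theorem 1 concludes. ∎

### 6.5 Proof of Theorem 3

Write $w=w_l$. We define $\mu(A)$ for all measurable $A\subset\mathbb R^q$ by taking $Wv=w*v$. Plancherel's theorem gives $\mu(A)\le\mu(\mathbb R^q)=\Gamma$.

**Sufficiency in (a).** Let $\Gamma\le1$. The analytic function $1-\hat w$ is nonnegative and not identically zero, so it is positive almost everywhere. Hence $\langle v,w*v\rangle<\|v\|^2$ for all $v\ne0$. The supremum defining $\mu(\Omega)$ is attained by compactness, so $\mu(\Omega)<1$. As $\kappa$ and all the gains are at most $\mu(\Omega)$, Theorem 2(c) applies.

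**Necessity in (a).** Let $\Gamma>1$ and $w_0=\int w$. If $w_0>1$, then $|\Omega|^{-1}\langle\mathbf 1_\Omega,w*\mathbf 1_\Omega\rangle\to w_0$ along growing cubes. So $\kappa>1$ on a large cube, and (9) fails there.

Assume now $w_0\le1$. We first build an unstable pattern for a variable density of neurons $\rho$, and then approximate $\rho$ by sets.

*Step 1: the density.* Choose a continuous, compactly supported $\varphi$ and $0<\theta<\theta'<1$ such that

$$\theta\langle\varphi,w*\varphi\rangle>\|\varphi\|^2.$$

Let $c_0=(1/\theta'-w_0)^{-1}>0$, so that $1+c_0w_0=c_0/\theta'$. Let $\psi(r)=\min\{1,(2-|r|/R)_+\}$. Then $\|w*\psi-w_0\psi\|_\infty=O(1/R)$. For $c\in[0,c_0]$, put $U_c=1+c\,w*\psi$. Uniformly in $r$ and $c$,

$$U_c-c\psi\ge1-c_0(1-w_0)-O(1/R)=c_0(1/\theta'-1)-O(1/R).$$

For large $R$, the functions $U_c$ are therefore bounded below by a positive constant. Moreover, $\rho_c=c\psi/U_c$ takes values in $[0,1)$ and

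$$U_c=1+w*(\rho_cU_c).$$

On the support of $\varphi$, $\rho_{c_0}=\theta'+O(1/R)$. Fix $R$ so large that also $\rho_{c_0}>\theta$ there. Fix a closed cube $Q$ containing the support of $\psi$.

The operators $T_cy=w*(\rho_cy)$ on $C(Q)$ are compact, and analytic in $c$ on a connected complex neighborhood of $[0,c_0]$. For such a family, either $1$ is an eigenvalue for all $c$, or it is one for only finitely many $c$ in each compact set [20, Theorem VII.1.9]. Since $T_0=0$, the second alternative holds. Fix $c$ close to $c_0$ such that $1$ is not an eigenvalue of $T_c$ and $\rho_c>\theta$ on the support of $\varphi$. We now drop the index $c$.

*Step 2: the domains.* Cut $Q$ into $n^q$ equal closed cubes, with $n\ge2$. From each cube, with center $r_0$, remove a concentric open cube so that the fraction of volume left is $\max\{\rho(r_0),1/n\}$. The remaining set $\Omega_n$ is compact, has positive measure, and is connected if $q\ge2$. Since $\rho$ is continuous, $\mathbf 1_{\Omega_n}\to\rho$ weakly-$*$ in $L_\infty(Q)$.

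*Step 3: a pattern on $\Omega_n$.* This is a collective compactness argument [21]. Let $P_ny=w*(\mathbf 1_{\Omega_n}y)$ on $C(Q)$. If $(y_n)$ is bounded, then $(P_ny_n)$ is precompact by the Arzelà–Ascoli theorem. If $y_n\to y$, then $P_ny_n\to Ty$ pointwise, and hence uniformly.

It follows that $\|y\|_\infty\le C\|y-P_ny\|_\infty$ for some $C$, all $y$ and all large $n$. Otherwise, along a subsequence, there would be unit vectors with $y_n-P_ny_n\to0$. They would accumulate at a unit vector $y=Ty$, which is excluded.

By the Fredholm alternative, $u_n=1+P_nu_n$ has a solution for large $n$. Since $(\mathrm{Id}-P_n)(u_n-U)=P_nU-TU\to0$, we have $u_n\to U$ uniformly. For large $n$, $u_n$ is thus positive. So $(u_n,s)$ is an equilibrium pattern on $\Omega_n$, and its gain is $\mu(\Omega_n)$.

*Step 4: its gain.* Let $v_n=\mathbf 1_{\Omega_n}\varphi/\rho$, extended by zero off the support of $\varphi$. Then $v_n\to\varphi$ weakly in $L_2(Q)$, so $\langle v_n,w*v_n\rangle\to\langle\varphi,w*\varphi\rangle$. On the other hand,

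$$\|v_n\|^2\to\int\varphi^2/\rho\le\|\varphi\|^2/\theta<\langle\varphi,w*\varphi\rangle.$$

Hence $\mu(\Omega_n)>1$ for large $n$, and (9) fails on $\Omega_n$.

**Proof of (b).** After translations, the balls are centered at the origin. Let $A_n=\{r\in\Omega_n:u_n^*(r)>0\}$. Corollary 1 gives $\Lambda(u_n^*)=\mu(A_n)\le\Gamma$. Suppose that $\mu(A_n)\le M<\min\{1,\Gamma\}$ along a subsequence. Fix $\alpha>0$ so small that

$$M':=M+\int|w(r)|(e^{\alpha|r|}-1)\,dr<1.$$

For any $r_0$, the weight $\omega(r)=e^{-\alpha|r-r_0|}$ satisfies $|\omega(r)/\omega(r')-1|\le e^{\alpha|r-r'|}-1$. By Young's inequality, any bounded $v$ supported in a set $A$ with $\mu(A)\le M$ then satisfies

$$\langle\omega^2v,w*v\rangle\le M'\|\omega v\|^2.\tag{18}$$

Let $v_n=\mathbf 1_{A_n}u_n^*$, and extend $u_n^*$ to $\mathbb R^q$ as $1+w*v_n$. By (18),

$$\|\omega v_n\|^2=\langle\omega^2v_n,1+w*v_n\rangle\le\|\omega\|\,\|\omega v_n\|+M'\|\omega v_n\|^2.$$

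So $\|\omega v_n\|$ is bounded independently of $n$ and $r_0$. Since $w$ and $\nabla w$ have Gaussian decay, the Cauchy–Schwarz inequality bounds $u_n^*(r_0)$ and $\nabla u_n^*(r_0)$ uniformly. A subsequence therefore converges locally uniformly to a bounded Lipschitz solution of $u=1+w*u_+$ on $\mathbb R^q$.

Let $A=\{u>0\}$. Each compact subset of $A$ lies in $A_n$ for all large $n$ in the subsequence, so $\mu(A)\le M$. Each derivative $y=\partial_j(u_+)$ is bounded and satisfies $y=\mathbf 1_A\,(w*y)$. Then (18) gives $\|\omega y\|^2\le M'\|\omega y\|^2$, so $y=0$.

Thus $u_+$ is constant. It is not zero, since that would give $u=1$. Hence $A=\mathbb R^q$ and $\Gamma=\mu(A)\le M$, a contradiction. ∎
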